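# Nearly Minimax Estimation of Conditional Distributions with Doubly Stochastic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much accuracy is lost by estimating a conditional distribution function (CDF) with nonnegative weights that depend only on the covariates. The responses are independent and bounded, the design is arbitrary, and the loss is integrated absolute error averaged over the design points. The model may be any closed convex class that contains the constants and is stable under maxima and constant shifts. Examples are stochastic monotonicity in any partial order, Hölder continuity in any metric, and Lipschitz convexity or semiconvexity in any dimension. For every such class and every design, doubly stochastic weights found by convex programming are minimax among all estimators, up to an absolute constant times $\log n$. The logarithm cannot be improved in general. The proof rests on an exact identity between the value of the program and an average of local moduli of continuity. The same weights give pointwise upper confidence bounds that are optimal with no logarithm, and selection among nested classes costs only a constant factor.

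## 1 Introduction

The subject of this paper is estimation of a conditional distribution function (CDF) by local averaging. Since Stone (1977) the usual estimate has been a weighted empirical distribution of the responses. It is a distribution for every sample only if the weights are nonnegative, which local linear weights need not be. Hall, Wolff and Yao (1999) respond by reweighting a kernel estimator, and Hansen (2004) by truncating the negative weights. Both analyses are asymptotic and assume a smooth covariate density. Hansen closes by asking for a multivariate version with a feasible bandwidth rule.

Behind these proposals lies a general question. For a given model and a given set of covariate values, can nonnegative weights do as well as the best estimator of any kind? We show that in absolute error they can, up to a logarithm, for convex models that are stable under maxima. Nothing is assumed about the design, and the constants in this comparison depend on neither the model nor the dimension. The weights can also be chosen so that the fitted CDFs average exactly to the empirical distribution of the responses.

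Linear estimators with signed weights are known to be nearly minimax for a single linear functional (Donoho, 1994). For a whole vector this is known for quadratically convex and related classes (Donoho, Liu and MacGibbon, 1990; Juditsky and Nemirovski, 2018), which do not include the monotone or the convex functions. The closest precedent for our result is Birgé (1987), who showed that a fixed histogram is rate optimal in absolute error for decreasing densities on an interval.

Multivariate shape restrictions have mostly been studied in squared error, with nonlinear estimators and with matching bounds for regular designs. See Han, Wang, Chatterjee and Samworth (2019) and Kur and Putterman (2022). Neykov (2023) characterizes the minimax squared error over any bounded convex set, using an estimator built from packing sets.

For CDFs, Henzi, Ziegel and Gneiting (2021) develop estimation under a partial order. Madrid Padilla, Madrid Padilla and Chatterjee (2025) give squared error upper bounds under general convex constraints. Minimax rates for Hölder classes are found by Dombry, Modeste and Pic (2025) in our loss for smoothness up to one, and by Kunkel, Trabs and Gneiting (2026) in quadratic losses for regular designs. We know of no earlier result that identifies the minimax absolute error, design by design, for a general partial order or for convexity in general dimension.

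Our setting is as follows. The covariates $x_1,\dots,x_n$ are fixed points of any set, or are conditioned upon. The responses $Y_1,\dots,Y_n\in[0,1]$ are independent, with CDFs $F_i(y)=F(y\mid x_i)$. Write $F(y)=(F_1(y),\dots,F_n(y))'$. A class $\mathcal F\subset R^n$ defines the model $\mathcal P$ of all laws with $F(y)\in\mathcal F$ for every $y$. The loss and the minimax risk are

$$D(\hat F,F)=\frac1n\sum_{i=1}^n\int_0^1\left|\hat F_i(y)-F_i(y)\right|dy,\qquad M=\inf_{\hat F}\sup_{\mathcal P}ED(\hat F,F).\tag{1}$$

For distribution functions the integral is the Wasserstein distance of order one. The infimum is over all estimators, whether or not they are distribution functions. Let $\|\cdot\|$ be the Euclidean norm and $\iota$ the vector of ones. Maxima $f\vee g$, positive parts $f^+$ and inequalities are taken element by element.

Section 2 describes the classes. Section 3 introduces the estimator, and Section 4 establishes its optimality. Section 5 treats bandwidth selection. Section 6 treats confidence bounds and forecasts. Section 7 concludes. The theorems are proved in the Appendix.

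## 2 Models

**Assumption 1** *The set $\mathcal F\subset R^n$ is closed and convex and contains $0$. If $f,g\in\mathcal F$ and $c\in R$, then $f+c\iota\in\mathcal F$ and $f\vee g\in\mathcal F$. Every $f\in\mathcal F$ satisfies $\max_if_i-\min_if_i\le1$.*

The last condition is a normalization. It holds automatically for $F(y)$, and imposing it preserves the other conditions. It is understood in the following examples.

*Example 1 (order).* For any partial order $\preceq$, require $f_i\le f_j$ whenever $x_i\preceq x_j$. This is stochastic monotonicity.

*Example 2 (continuity).* For any pseudometric $\rho$, require $|f_i-f_j|\le\rho(x_i,x_j)$. The choice $\rho(x,z)=L\|x-z\|^s$ with $0<s\le1$ gives a Hölder class.

*Example 3 (convexity and semiconvexity).* Let $x_i\in R^d$, $L>0$ and $K\ge0$. Require that for each $i$ there is a vector $v_i$ with $\|v_i\|\le L$ and

$$f_j\ge f_i+v_i'(x_j-x_i)-\frac K2\|x_j-x_i\|^2\quad\text{for all }j.\tag{2}$$

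To verify (2) for a maximum, use the slope of whichever function is larger at $x_i$. When $K=0$ these are the convex $L$-Lipschitz functions. When $K>0$ the class also contains every function on a convex domain whose gradient is bounded by $L$ and is $K$-Lipschitz, as in the usual setting for local linear estimation.

Assumption 1 is preserved under intersections, so these restrictions may be combined.

## 3 Doubly Stochastic Estimators

For a matrix $W=(w_{ij})$ with rows $w_i'$, consider

$$\hat F_i(y)=\sum_{j=1}^nw_{ij}1(Y_j\le y).\tag{3}$$

We take $W$ to be doubly stochastic, meaning that its entries are nonnegative and its rows and columns sum to one. Each $\hat F_i$ is then a distribution function. The column condition makes $n^{-1}\sum_i\hat F_i$ equal to the empirical distribution of the responses. Such matrices have been used as smoothers in image processing (Milanfar, 2013).

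Define the largest downward bias at $x_i$ and the criterion

$$B_i(W)=\max_{f\in\mathcal F}\,(f_i-w_i'f)\ge0,\qquad Q(W)=\frac1n\sum_{i=1}^n\left(B_i(W)+\|w_i\|\right).\tag{4}$$

In Example 1, $B_i$ is the total weight on points $x_j$ that fail $x_i\preceq x_j$. In Example 2, $B_i=\sum_jw_{ij}\min\{1,\rho(x_i,x_j)\}$. In Example 3,

$$B_i\le L\Big\|\sum_jw_{ij}(x_j-x_i)\Big\|+\frac K2\sum_jw_{ij}\|x_j-x_i\|^2 .$$

One-sided bias bounds are familiar from confidence bands under shape restrictions (Dümbgen, 2003). Here the column condition controls the other side on average. The biases $b=WF(y)-F(y)$ sum to zero and satisfy $-b_i\le B_i$, so

$$\sum_i|b_i|=2\sum_i(-b_i)^+\le2\sum_iB_i .$$

The standard deviation of $\hat F_i(y)$ is at most $\|w_i\|/2$. Therefore

$$\sup_{\mathcal P}ED(\hat F,F)\le\frac1n\sum_{i=1}^n\left(2B_i(W)+\frac12\|w_i\|\right)\le2Q(W).\tag{5}$$

The doubly stochastic (DS) estimator is (3) with weights that attain

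$$Q^*=\min\{Q(W):W\text{ doubly stochastic}\}.\tag{6}$$

This is a convex program in $n^2$ variables, and its objective requires only linear maximization over $\mathcal F$. It does not involve the responses. Since $\|w_i\|\ge n^{-1/2}$ and the identity matrix is feasible, $n^{-1/2}\le Q^*\le1$.

Choosing weights against worst-case bias goes back to Sacks and Ylvisaker (1978), and Donoho (1994) related such programs to a modulus of continuity. The relevant modulus here is a one-sided version of the local modulus of Cai and Low (2015). For $\varphi\in\mathcal F$ let

$$\omega_i(\varphi)=\max\{f_i-\varphi_i:\ f\in\mathcal F,\ \|f-\varphi\|\le1\}.$$

It measures how far $\varphi$ can be raised at $x_i$ by a change too small to be detected reliably.

**Theorem 1** *Under Assumption 1,*

$$Q^*=\max_{\varphi\in\mathcal F}\frac1n\sum_{i=1}^n\omega_i(\varphi).\tag{7}$$

*For every solution $W$ of (6) there are a maximizer $\varphi$ in (7) and $g^1,\dots,g^n\in\mathcal F$ such that $w_i$ is proportional to $(g^i-\varphi)^+$ for each $i$.*

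Thus the optimal weights arise by truncation at zero, as Hansen's do. The function being truncated is determined by the model and the design.

Stability under maxima is natural for nonnegative weights, as in the classical theory of Markov kernels and orderings (Strassen, 1965). For any stochastic matrix $W$ and vector $B\ge0$, the normalized class $\{f:f-Wf\le B\}$ satisfies Assumption 1. Downward bias bounds for any normalized class therefore extend to the smallest class that contains it and satisfies Assumption 1.

## 4 Minimax Risk

### 4.1 Optimality on Every Design

The main result is that no estimator improves much on (5).

**Theorem 2** *Under Assumption 1, the DS estimator satisfies*

$$\frac{Q^*}{174\log_2(3/Q^*)}\le M\le\sup_{\mathcal P}ED(\hat F,F)\le2Q^*.\tag{8}$$

*In particular, its worst-case risk is at most $174\,M\log_2(9n)$, and at most $348\,M\log_2(6/M)$.*

The last bound does not involve $n$. Along any sequence of designs and classes satisfying Assumption 1, the DS estimator is uniformly consistent whenever some estimator is. The theorem also lets one compute the minimax risk of a given design, up to the stated factor, before any responses are seen.

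Hansen replaces the indicator in (3) by an integrated kernel with bandwidth $h$. For a nonnegative kernel with mean zero and unit variance this changes the loss by at most $h$, so (8) keeps its order if $h\le Q^*$. In the other direction, the lower bound is only halved if every conditional density is a mixture of two fixed infinitely differentiable densities, as the proof shows. Smoothness in $y$ cannot improve the worst case by more than a logarithmic factor.

The use of absolute error matters. In squared error, linear estimators lose a power of $n$ already for monotone regression on the line (Nemirovskii, Polyak and Tsybakov, 1985).

### 4.2 The Logarithmic Factor

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For every $n=2^d$ with $d\ge20$ there is a class satisfying Assumption 1 on which every estimator (3) with nonrandom nonnegative weights and unit row sums has worst-case risk at least $cM\log n$.*

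The class consists of increasing convex functions on $\{0,1\}^d$. Its dimension grows with $n$, and the theorem does not say that the logarithm is needed in a fixed dimension.

### 4.3 A Second-Order Rate

The identity (7) also gives explicit rates.

**Theorem 4** *In Example 3, let $0\le K\le L$ and let $x_1,\dots,x_n$ be any points of $[0,1]^d$. Then*

$$Q^*\le C_d\left(L^{d/(d+4)}n^{-2/(d+4)}+n^{-1/2}\right),$$

*where $C_d$ depends only on $d$.*

This is the optimal rate for twice differentiable functions under a regular design (Stone, 1982). Here it holds for every design, with no logarithm, and $F(y\mid x)$ may have convex kinks in $x$. The design-by-design optimality in Theorem 2 refers to the class (2), not to its twice differentiable subclass.

## 5 Bandwidth Selection

Example 1 has no tuning parameter. In Examples 2 and 3 the size of the class plays the role of a bandwidth. We select it by the method of Lepskii (1991).

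Let $\mathcal F_1\subset\dots\subset\mathcal F_N$ satisfy Assumption 1, with values $Q_1\le\dots\le Q_N$ in (6) and DS estimators $\hat F^1,\dots,\hat F^N$. First, whenever several $Q_k$ lie in the same interval $(2^{-j-1},2^{-j}]$, retain only the largest index. Second, let $\hat k$ be the smallest retained index $k$ such that

$$D(\hat F^k,\hat F^l)\le7Q_l\quad\text{for all retained }l>k.\tag{9}$$

**Theorem 5** *For every $k\le N$ and every law with $F(y)\in\mathcal F_k$ for all $y$,*

$$ED(\hat F^{\hat k},F)\le20\,Q_k .$$

The constant does not depend on $N$. The selected estimates are distribution functions and still average to the empirical distribution.

## 6 Confidence Bounds and Forecasting

A forecaster concerned with low outcomes needs an upper bound for $F_i(y)$. Say that statistics $U_i(y)$ have level $1-\alpha$ if $P(U_i(y)\ge F_i(y))\ge1-\alpha$ for each $i$, each $y$ and each $P\in\mathcal P$. Their worst-case excess is

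$$X(U)=\sup_{\mathcal P}\frac1n\sum_{i=1}^nE\int_0^1\left(U_i(y)-F_i(y)\right)^+dy .$$

Optimal one-sided bounds for a single functional are studied by Armstrong and Kolesár (2018).

**Theorem 6** *Let Assumption 1 hold, let $0<\alpha<1/2$, and set $z=\sqrt{\log(1/\alpha)/2}$. With the DS weights, the bounds $U_i(y)=\hat F_i(y)+B_i(W)+z\|w_i\|$ have level $1-\alpha$ and $X(U)\le(1+z)Q^*$. All bounds of level $1-\alpha$ have $X(U)\ge(1-2\alpha)Q^*/8$.*

The estimator also yields forecasts. Suppose that $n+1$ pairs $(Y_i,X_i)$ are iid, that $F(y\mid\cdot)$ obeys one of the restrictions of Section 2, and that $Y_{n+1}$ is unobserved. Solve (6) for all $n+1$ covariates, listed in random order, and put any value in $[0,1]$ in place of $Y_{n+1}$. If the new point has position $i$, this substitution adds at most $w_{ii}\le\|w_i\|$ to its error. Given the list, the position is uniformly distributed. By the middle expression in (5), the expected integrated absolute error at $X_{n+1}$ is at most $2EQ^*$.

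## 7 Conclusion

For convex models stable under maxima and constant shifts, a weighted empirical distribution is within a logarithmic factor of the best possible CDF estimator in absolute error, on every design. One convex program supplies the weights, the risk bound and the confidence bounds, and the size of the class can be chosen from the data.

The analysis concerns worst-case risk with independent bounded responses, and we have not examined numerical performance. It does not cover autoregressions such as Hansen's GDP application, where weights built from the covariates depend on the responses. That extension remains open, as does removal of the logarithm for Example 3 in a fixed dimension.

## 8 Appendix: Proofs

The proofs use two lemmas. The first shows that the multiplier of the column constraints belongs to the class.

**Lemma 1** *If $W$ solves (6), there are $\varphi,g^1,\dots,g^n\in\mathcal F$ with*

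$$w_i=\|w_i\|\,(g^i-\varphi)^+,\qquad nQ^*=\sum_{i=1}^n(g^i_i-\varphi_i).\tag{10}$$

**Proof.** The set $\mathcal F_0=\{f\in\mathcal F:\iota'f=0\}$ is compact and convex. Since rows sum to one, $nQ(W)$ is the maximum over $f^1,\dots,f^n\in\mathcal F_0$ of

$$H(W,f^1,\dots,f^n)=\sum_i\left(f^i_i-w_i'f^i+\|w_i\|\right).$$

This function is continuous, convex in $W$ and affine in $(f^1,\dots,f^n)$. By the minimax theorem there are $f^1,\dots,f^n$ for which the given $W$ minimizes $H$ over doubly stochastic matrices, with value $nQ^*$.

Let $c_i=\|w_i\|>0$. The function $H$ is differentiable at $W$ and the constraints are linear. Hence there are multipliers $\lambda_i$ for the rows and $\varphi_j$ for the columns such that

$$w_{ij}/c_i-f^i_j+\lambda_i+\varphi_j\ge0,$$

with equality when $w_{ij}>0$. Setting $g^i=f^i-\lambda_i\iota\in\mathcal F$ gives the first part of (10).

The column constraints now read $\sum_ic_i(g^i_j-\varphi_j)^+=1$. Thus $\sum_{i\in S}c_i(g^i_j-\varphi_j)\le1$ for every nonempty $S\subset\{1,\dots,n\}$, with equality for $S=\{i:g^i_j>\varphi_j\}$. Equivalently,

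$$\varphi=\max_{S\ne\emptyset}\ \frac{\sum_{i\in S}c_ig^i-\iota}{\sum_{i\in S}c_i}.$$

Each term is a convex combination of members of $\mathcal F$, shifted by a constant. So $\varphi\in\mathcal F$ by Assumption 1.

Finally, $w_i'(g^i-\varphi)=c_i$ and $\sum_iw_i'\varphi=\sum_i\varphi_i$. Therefore

$$nQ^*=\sum_i(g^i_i-w_i'g^i+c_i)=\sum_i(g^i_i-w_i'\varphi)=\sum_i(g_i^i-\varphi_i).\qquad\blacksquare$$

**Proof of Theorem 1:** Let $W$ be doubly stochastic, and let $\varphi,f\in\mathcal F$ satisfy $\|f-\varphi\|\le1$. Then

$$\begin{aligned}f_i-\varphi_i&=(f_i-w_i'f)+w_i'(f-\varphi)+(w_i'\varphi-\varphi_i)\\&\le B_i(W)+\|w_i\|+(w_i'\varphi-\varphi_i).\end{aligned}$$

Maximize over $f$ for each $i$ and then average. The last terms sum to zero, so $n^{-1}\sum_i\omega_i(\varphi)\le Q(W)$.

Conversely, take $\varphi$ and $g^i$ from Lemma 1. The vector $g^i\vee\varphi$ lies in $\mathcal F$, and its distance from $\varphi$ is $\|(g^i-\varphi)^+\|=1$. Hence $\omega_i(\varphi)\ge g^i_i-\varphi_i$, and (10) gives $n^{-1}\sum_i\omega_i(\varphi)\ge Q^*$. $\blacksquare$

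From now on $\varphi$ is a maximizer in (7), $\omega_k=\omega_k(\varphi)$, and $f^k$ attains $\omega_k$. Set $u^k=(f^k-\varphi)^+$, so that $\|u^k\|\le1$ and $u^k_k=\omega_k$. For $S\subset\{1,\dots,n\}$ define

$$\theta^S=\frac14\Big(\varphi+\max_{k\in S}u^k\Big)+\frac14\Big(1-\min_j\varphi_j\Big)\iota,$$

where an empty maximum is zero. Let $P_S$ be the law of independent responses in $\{0,1\}$ with $P_S(Y_i=0)=\theta_i^S$.

**Lemma 2** *For all $S$ and $k$, the law $P_S$ belongs to $\mathcal P$, and its total variation distance from $P_{S\cup\{k\}}$ is at most $1/2$.*

**Proof.** The vector $\varphi+\max_{k\in S}u^k$ is the maximum of $\varphi$ and the $f^k$, $k\in S$, so it lies in $\mathcal F$. By convexity and shift invariance so does $\theta^S$. The entries of $\theta^S$ lie in $[1/4,3/4]$, and $F(y)=\theta^S$ for $0\le y<1$. This proves the first claim.

Next, $0\le\theta^{S\cup\{k\}}-\theta^S\le u^k/4$. The Kullback–Leibler divergence between Bernoulli laws with parameters $p,p'\in[1/4,3/4]$ is at most $(16/3)(p-p')^2$. The divergence between the two joint laws is therefore at most $1/3$. Pinsker's inequality bounds their distance by $6^{-1/2}<1/2$. $\blacksquare$

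**Proof of Theorem 2:** The upper bound is (5). The lower bound is a variant of Assouad's method that allows the perturbations $u^k$ to overlap. It uses random sets of geometrically decreasing density, a device familiar from Bourgain (1985).

Given any estimator, let $t_i=\int_0^1\hat F_i(y)dy$ and $r_i(S)=E_S|t_i-\theta_i^S|$. Its risk under $P_S$ is at least $n^{-1}\sum_ir_i(S)$. By Lemma 2, the measures $P_S$ and $P_{S\cup\{k\}}$ have a common part of mass at least $1/2$. The triangle inequality on that part gives

$$r_i(S)+r_i(S\cup\{k\})\ge\frac12\left(\theta_i^{S\cup\{k\}}-\theta_i^S\right).\tag{11}$$

For each $i$, rank the indices $k$ in decreasing order of $u^k_i$, and call the ordered values $a_i(1)\ge\dots\ge a_i(n)$. Set $a_i(m)=0$ for $m>n$. We have $a_i(1)\ge\omega_i$ and $m\sum_ia_i(m)^2\le\sum_k\|u^k\|^2\le n$. Hence

$$\frac1n\sum_ia_i(1)\ge Q^*,\qquad\frac1n\sum_ia_i(m)\le m^{-1/2}.\tag{12}$$

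Fix $m\le n$. Let $\pi$ be the prior that includes each index in $S$ independently with probability $q=1/(2m)$. This prior does not depend on $i$.

For a given $i$, let $A$ consist of the first $m$ indices in its ranking. Let $\mathcal T$ be the family of sets that contain none of the first $\min(2m-1,n)$ indices. Then $\pi(\mathcal T)\ge(1-q)^{2m-1}\ge1/e$. For $T\in\mathcal T$ and $k\in A$,

$$\theta_i^{T\cup\{k\}}-\theta_i^T\ge\frac14\left(a_i(m)-a_i(2m)\right),\qquad\pi(T\cup\{k\})\ge q\,\pi(T).$$

The sets $T\cup\{k\}$ are distinct for distinct pairs $(T,k)$, and none belongs to $\mathcal T$. Using $qm=1/2$ and (11),

$$\begin{aligned}\sum_S\pi(S)r_i(S)&\ge q\sum_{T\in\mathcal T}\pi(T)\sum_{k\in A}\left(r_i(T)+r_i(T\cup\{k\})\right)\\&\ge\frac{a_i(m)-a_i(2m)}{16e}.\end{aligned}$$

Averaging over $i$ yields

$$M\ge\frac1{16e\,n}\sum_i\left(a_i(m)-a_i(2m)\right).\tag{13}$$

This also holds, trivially, for $m>n$.

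Let $J$ be the smallest integer with $2^J\ge4/(Q^*)^2$, so that $J\le2\log_2(3/Q^*)$. Sum (13) over $m=1,2,4,\dots,2^{J-1}$. The sum telescopes, and (12) gives

$$JM\ge\frac{Q^*-2^{-J/2}}{16e}\ge\frac{Q^*}{32e}.$$

Since $64e<174$, this proves (8). The two further bounds follow from $Q^*\ge n^{-1/2}$ and $Q^*\ge M/2$.

For the statement about smooth densities in Section 4.1, replace the point masses at $0$ and $1$ by smooth distributions $G_0$ on $[0,1/4]$ and $G_1$ on $[3/4,1]$. Then

$$F(y)=G_1(y)\iota+(G_0(y)-G_1(y))\theta^S\in\mathcal F,$$

and $F(y)=\theta^S$ on $[1/4,3/4]$. The divergences are unchanged. Taking $t_i=2\int_{1/4}^{3/4}\hat F_i(y)dy$ gives half the lower bound. $\blacksquare$

**Proof of Theorem 3:** We use the following theorem of Feldman and Vondrák (2015). Suppose $g:\{0,1\}^m\to[0,1]$ is a maximum of linear functions with nonnegative coefficients. Then for every $\epsilon>0$ there is a polynomial of degree at most $C/\epsilon$ within $\epsilon$ of $g$ in root mean square over the cube. Here and below, $C$ and $c$ denote positive absolute constants.

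Let the design be $\{0,1\}^d$ and set $\eta=2^{-d/4}$. Let $\mathcal F$ consist of the functions $f$ such that for each $x$ there is $v(x)\ge0$, with coordinates summing to at most $\eta$, for which

$$f(z)\ge f(x)+v(x)'(z-x)\quad\text{for all }z.$$

Assumption 1 holds as in Example 3. Put $r=\lfloor d/20\rfloor$. The entropy bound for binomial sums gives $V=\sum_{j\le r}\binom dj\le2^{0.3d}$.

We first bound $M$. For $f\in\mathcal F$, the number $v_0(x)=f(x)-v(x)'x-f(0)+\eta$ lies in $[0,\eta]$. The quoted theorem therefore applies on $\{0,1\}^{d+1}$ to

$$g(z,z_0)=\frac1{2\eta}\max_x\left(v(x)'z+v_0(x)z_0\right).$$

Moreover $2\eta\,g(z,1)=f(z)-f(0)+\eta$. Restriction to $z_0=1$ increases a root mean square by a factor of at most $\sqrt2$. Thus $f$ is within $C\eta/d$ of the space of polynomials of degree at most $r$, which has dimension $V$. Least squares projection of the indicators $1(Y_i\le y)$ on this space gives

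$$M\le C\eta/d+\sqrt{V/n}\le C\eta/d+2^{-0.35d}\le C\eta/d .$$

Now let $W$ be nonnegative with unit row sums. For $k=1,\dots,d$, consider binary responses with $P(Y_i=0)=1/2+\eta x_{ik}$. These laws belong to $\mathcal P$. Let $e_{ik}$ be the mean absolute error of $\hat F_i(y)$ for $0\le y<1$.

This error is at least the absolute bias. It is also at least half the mean absolute deviation of $\hat F_i(y)$. That deviation is at least $c\|w_i\|$ by Hölder's inequality, since the variance is at least $3\|w_i\|^2/16$ and the fourth central moment is at most $3\|w_i\|^4$.

Let $\delta_i$ be the mean Hamming distance from $x_i$ under the weights $w_i$. For fixed $i$ and $k$, the differences $x_{jk}-x_{ik}$ are either all nonnegative or all nonpositive. The absolute bias, averaged over $k$, is therefore $\eta\delta_i/d$.

If $\delta_i\ge d/40$, this is at least $\eta/40$. Otherwise, by Markov's inequality, at least half the weight lies on the $V$ points within distance $r$ of $x_i$, and so $\|w_i\|\ge V^{-1/2}/2\ge\eta/2$. In both cases $d^{-1}\sum_ke_{ik}\ge c\eta$. Averaging over $i$ shows that one of the $d$ laws has risk at least $c\eta$. Since $d=\log_2n$, the theorem follows. $\blacksquare$

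**Proof of Theorem 4:** As $Q^*$ increases with the class, we may take $K=L$. We group points by a combination of position and slope. This is the change of variables of Minty (1962), which Eckstein and Nutz (2024) use for a similar purpose in regularized transport.

Let $v_i$ be a slope of $f^i$ at $x_i$ in (2), and set $z_i=v_i/L+2x_i\in[-1,3]^d$. Apply (2) to $f^i$ at $x_i$ and to $f^j$ at $x_j$, and add. This gives

$$\begin{aligned}u^i_j+u^j_i&\ge\omega_i+\omega_j-(x_i-x_j)'\left(v_i-v_j+L(x_i-x_j)\right)\\&\ge\omega_i+\omega_j-\frac L4\|z_i-z_j\|^2,\end{aligned}\tag{14}$$

where the second step uses $a'b\le\|a+b\|^2/4$.

For $t>0$, partition $[-1,3]^d$ into at most $(1+2\sqrt{dL/t})^d$ cubes of diameter at most $2\sqrt{t/L}$. Fix one cube, and let $I$ be the set of $i$ with $\omega_i>t$ and $z_i$ in that cube. By (14) and the Cauchy–Schwarz inequality,

$$\frac t2|I|^2\le\sum_{i\in I}\sum_{j\in I}u^i_j\le|I|^{3/2}.$$

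So $|I|\le4/t^2$. Summing over cubes,

$$\frac1n\#\{i:\omega_i>t\}\le\min\left\{1,\ \frac{C_d}{nt^2}+\frac{C_dL^{d/2}}{nt^{2+d/2}}\right\}.$$

By (7), the left side integrates over $t>0$ to $Q^*$. The result follows from $\int_0^\infty\min(1,At^{-p})dt\le2A^{1/p}$ for $p\ge2$. $\blacksquare$

**Proof of Theorem 5:** Every class is contained in a retained class whose value is at most twice as large. It suffices to prove the bound $10Q_k$ for retained $k$. Renumber the retained indices consecutively.

For $l\ge k$ let $e_l=D(\hat F^l,F)$. By (5), $Ee_l\le2Q_l$. Since columns sum to one, changing one response changes $e_l$ by at most $1/n$. The Efron–Stein inequality gives $\mathrm{Var}(e_l)\le1/(4n)$.

Set $Z=\sum_{l\ge k}(e_l-3Q_l)^+$. We have $(s-a)^+\le s^2/(4a)$ for $a>0$. Also $Q_{k+j}\ge2^{j-1}Q_k$ for $j\ge1$, and $Q_k^2\ge1/n$. Therefore

$$EZ\le\sum_{l\ge k}\frac1{16nQ_l}\le\frac3{16nQ_k}\le\frac3{16}Q_k .$$

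If $\hat k\le k$, then (9) gives $e_{\hat k}\le7Q_k+e_k$, where $e_{\hat k}=D(\hat F^{\hat k},F)$. If $\hat k>k$, then (9) fails at $\hat k-1$, so for some $l\ge\hat k$,

$$7Q_l<e_{\hat k-1}+e_l\le6Q_l+Z .$$

In that case $Q_{\hat k}\le Z$ and $e_{\hat k}\le3Q_{\hat k}+Z\le4Z$. Combining the cases, $Ee_{\hat k}\le9Q_k+4EZ\le10Q_k$. $\blacksquare$

**Proof of Theorem 6:** The quantities $E\hat F_i(y)-F_i(y)+B_i$ are nonnegative. By Hoeffding's inequality, $\hat F_i(y)$ falls more than $z\|w_i\|$ below its mean with probability at most $e^{-2z^2}=\alpha$. This gives the level.

The same quantities sum to $\sum_iB_i$, because the biases sum to zero. Hence

$$X(U)\le\frac1n\sum_i\left(B_i+\left(z+\tfrac12\right)\|w_i\|\right)\le(1+z)Q^*.$$

Now let $U$ be any bounds of level $1-\alpha$, and let $0\le y<1$. Since $\theta_i^{\{i\}}=\theta_i^\emptyset+\omega_i/4$, the event $U_i(y)\ge\theta_i^\emptyset+\omega_i/4$ has probability at least $1-\alpha$ under $P_{\{i\}}$. By Lemma 2 it has probability at least $1/2-\alpha$ under $P_\emptyset$. Under the single law $P_\emptyset$, the expected excess at each $i$ is thus at least $(1-2\alpha)\omega_i/8$. Averaging over $i$ and using (7) finishes the argument. $\blacksquare$
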